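\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\intr}{\operatorname{int}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
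\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{An Entropy Threshold and a Doubly Exponential Time Scale for Recurrent Neural Networks Trained on Ergodic Data Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a wide low-rank recurrent neural network (RNN), trained online in the kernel regime on one ergodic sequence of tokens, converges to the Bayes-optimal predictor, and how long this takes. Let $h$ be the entropy rate of the input and $\chi$ the rate at which the memory contracts volume. For almost every stable initialization, the memory retains exactly $\min(h,\chi)$ nats per token. If $h<\chi$, training reaches the Bayes risk for every target, however it depends on the infinite past. If $h>\chi$, training fails on a task that only asks for one earlier token. Convergence below the threshold is extremely slow: with invertible memory updates, the context length learned by time $t$ is of order $\log\log t$. For a scalar memory with separated branches we identify the whole learning curve. At time $t$ the RNN performs like the best variable-length Markov model whose contexts have \emph{harmonic measure} about $1/\log t$ on the attractor of the memory. Recalling a token at lag $m$ then takes time $\exp\exp((h^*+o(1))m)$, where $h^*$ is the cross-entropy of the data relative to harmonic measure. The data need not be Markov or mixing.
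\end{abstract}

\tableofcontents

\section{Introduction}

A recurrent neural network (RNN) compresses everything it has read into a hidden state of fixed size and predicts from that state. In online training, the state and the parameters are updated together along a single data sequence. The basic question is whether this procedure finds the best predictor given the entire past.

Consider an Elman network with $N$ hidden units and a recurrent matrix of rank $r$, as in \cite{MO}. Its inputs are tokens $X_k\in\{1,\dots,d\}$, and
\begin{equation}\label{eq:rnn}
S^i_{k+1}=\sigma\big(W^i_{X_k}+A^i\cdot v_k\big),\qquad
v_k=\frac1N\sum_{j=1}^N B^jS^j_k,\qquad
\hat Y_k=\frac1{N^\beta}\sum_{i=1}^N C^iS^i_{k+1},
\end{equation}
where $W^i\in\R^d$, $A^i,B^i\in\R^r$, $C^i\in\R$ and $\beta\in(1/2,1)$. The case $r=1$, $A^i=1$ is the network of Lam, Sirignano and Spiliopoulos \cite{LSS} with one-hot inputs. They proved that, as $N\to\infty$, online training by truncated backpropagation through time (tBPTT) converges to a kernel ODE, and that the loss does not increase along this ODE. Their results do not identify the limit of the loss.

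For feedforward networks, global convergence follows from positivity of the neural tangent kernel \cite{JGH}. Here that argument is insufficient. The kernel sees the past only through a point of $\R^r$, and different pasts can lead to the same point. Even when they do not, the distant past is stored in the fine structure of a fractal. We resolve both issues.
\begin{itemize}
\item \emph{A sharp threshold} (Theorems \ref{thm:capacity} and \ref{thm:threshold}). Let $h$ be the entropy rate of the input, and let $-\chi$ be the sum of the Lyapunov exponents of the memory. For almost every stable initialization, global convergence for all targets holds if $h<\chi$ and fails if $h>\chi$. It is therefore \emph{strong} contraction that makes the memory perfect.
\item \emph{The time scale} (Theorem \ref{thm:loglog}). No stable network learns all functions of more than about $(r/h)\log\log t$ tokens by time $t$. Below the threshold, invertible memories attain this order.
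\item \emph{The learning curve} (Theorem \ref{thm:harmonic}). For a scalar memory with separated branches, a context is resolved once its harmonic measure exceeds about $1/\log t$. To leading order, its frequency in the data plays no role.
\end{itemize}

Kernel and mean-field analyses of RNNs such as \cite{AWBB,ALM,CE} concern sequences of fixed length, and the online result of \cite{RTRL} gives convergence to stationary points. Slow learning of long dependencies by linear RNNs is studied in \cite{LHEL}. Ti\v{n}o, \v{C}er\v{n}ansk\'y and Be\v{n}u\v{s}kov\'a \cite{TCB} observed that contractive RNNs have fractal state sets and resemble variable-length Markov models. Theorem \ref{thm:harmonic} identifies the model that gradient descent selects.

The memory is an iterated function system, and the comparison of entropy with Lyapunov exponents is familiar from the dimension theory of such systems \cite{FH}. We use the transversality method of Pollicott and Simon \cite{PS}, and the idea of obtaining transversality from a large family of perturbations is due to Tsujii \cite{Ts}. Dimension formulas are known for typical affine systems \cite{JPS}, and for typical translates of conformal or dominated triangular systems with norms below $1/2$ \cite{FS}. They are also known for exponentially separated analytic maps of the line with i.i.d.\ inputs \cite{Ra}; see \cite{LPTX} for nonlinear planar systems. Almost sure injectivity is proved in \cite{BSS} for transversal conformal families whose full symbolic space has small enough dimension.

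The maps that arise from \eqref{eq:rnn} are nonlinear and non-conformal. They may fold, and they may contract arbitrarily weakly. We handle them with two observations. Only periodic orbits can obstruct transversality, and the area formula bounds the probability of a collision without any control of the shape of the image sets. For the learning curve we use the quasi-multiplicativity of harmonic measure on Cantor sets, which goes back to Carleson \cite{Ca} and Makarov and Volberg \cite{MV}.

As in \cite{LSS}, the limit $N\to\infty$ is taken first, the memory is contractive, and the memory map does not move in the limit. We treat finite alphabets and the logistic activation. At $h=\chi$ we show that the rate of information loss is zero, but we do not decide global convergence.

Section \ref{S:model} sets out the model and Section \ref{S:main} states the results. The threshold is proved in Section \ref{S:threshold}, the time scale in Section \ref{S:loglog}, and the learning curve in Section \ref{S:harmonic}. Appendix \ref{A:limit} derives the kernel limit under our assumptions, and Appendix \ref{A:approx} contains two approximation lemmas.

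\section{Data, Model Architecture, and Training}\label{S:model}

\subsection{The data sequence}

\begin{assumption}[Ergodic data]\label{as:data}
The sequence $(X_k,Y_k)_{k\in\mathbb Z}$ is stationary and ergodic, with $X_k\in\cA=\{1,\dots,d\}$ and $|Y_k|\le1$. The entropy rate $h$ of $X$ is positive.
\end{assumption}

The law of $X$ is fixed, and a \emph{target} is any $Y$ for which Assumption \ref{as:data} holds. The past $\bX=(X_{-1},X_{-2},\dots)$ takes values in $\Sigma=\cA^{\mathbb N}$ and has law $\pp$. We write $\sT$ for the shift on $\Sigma$, $\omega|_m$ for the first $m$ letters of $\omega$, and $[\bi]$ for the set of sequences that begin with the word $\bi$. The optimal risk with context length $m\le\infty$ is
\[
R_m=\E\big(Y_0-\E[Y_0\mid X_0,\bX|_m]\big)^2 ,
\]
and $R_\infty$ is the \emph{Bayes risk}. Shannon entropy, in nats, is denoted by $\sH$. Constants $c,C>0$ may change from line to line, and $\asymp$ means equality up to such constants.

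\subsection{The network and its training}

Let $\sigma(z)=1/(1+e^{-z})$ and $S^i_0=0$.

\begin{assumption}[Initialization]\label{as:init}
The vectors $(C^i_0,W^i_0,A^i,\bar B^i)$ are bounded, i.i.d.\ and independent of the data. Moreover:
\begin{itemize}
\item $C^i_0$, $W^i_0$ and $A^i$ are independent, and $\E C^i_0=0$;
\item $W^i_0$ has a density that is bounded below on a cube $\prod_a[m_a,m_a+l]$;
\item either $r=1$ and $A^i=1$, or $A^i$ has a density that is bounded below on a cube;
\item $B^i_0=\bar B^i+\varepsilon\sqrt N\,\xi^i$, where $\varepsilon\ge0$ and the $\xi^i$ are standard Gaussian vectors, independent of each other and of everything else.
\end{itemize}
\end{assumption}

The choice $\varepsilon=0$ is the scaling of \cite{LSS}. For $\varepsilon>0$, the recurrent weights $B^i_0/N$ have the customary size $N^{-1/2}$. Assumptions \ref{as:data} and \ref{as:init} are in force from now on.

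We train by one-step tBPTT with the learning rate and clipping of \cite{LSS}. Fix $\alpha>0$ and $0<\gamma<(1-\beta)/2$. Let $\psi^N$ be the identity on $[-N^\gamma,N^\gamma]$, with $|\psi^N(y)|\le\min(|y|,2N^\gamma)$ everywhere. At step $k$, evaluate \eqref{eq:rnn} with the current parameters, put $e_k=\psi^N(\hat Y_k)-Y_k$, and let $\dot S^i_{k+1}$ be $S^i_{k+1}$ with $\sigma'$ in place of $\sigma$. With $\mathbf e_a$ the $a$-th basis vector of $\R^d$, the updates are
\begin{align*}
C^i_{k+1}&=C^i_k-\alpha N^{\beta-2}e_kS^i_{k+1},\\
W^i_{k+1}&=W^i_k-\alpha N^{\beta-2}e_kC^i_k\dot S^i_{k+1}\mathbf e_{X_k},\\
B^i_{k+1}&=B^i_k-\alpha N^{\beta-3}e_kS^i_k\textstyle\sum_{j}C^j_k\dot S^j_{k+1}A^j .
\end{align*}
The vectors $A^i$ are not trained.

\subsection{The memory map}

Fix a closed ball $D\subset\R^r$ centred at $0$, and let $\cX=\cA\times D$. For $\zeta=(C,W,A)$ and $x=(a,u)\in\cX$, put $\varsigma_x(\zeta)=\sigma(W_a+A\cdot u)$. Let $\zeta^i_k=(C^i_k,W^i_k,A^i)$, and let $\lambda$ be the law of $\zeta^i_0$. With $\mathbf k_x=\nabla_{(C,W)}[C\varsigma_x]$, define the kernels
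\[
\cK_0(x,x')=\int\varsigma_x\varsigma_{x'}\,d\lambda,\qquad
\cK(x,x')=\int\mathbf k_x\cdot\mathbf k_{x'}\,d\lambda .
\]
Their reproducing kernel Hilbert spaces satisfy $\cH_0\subset\cH$. If $f(x)=\int\varphi\,\varsigma_x\,d\lambda$, then $\|f\|_\cH\le\|f\|_{\cH_0}\le\|\varphi\|_{L^2(\lambda)}$.

The initial memory map is $F^N(x)=N^{-1}\sum_iB^i_0\varsigma_x(\zeta^i_0)$. By the law of large numbers and the central limit theorem in a Sobolev space of high order, $F^N$ converges in law in $C^2(\cX;\R^r)$ to
\[
F(x)=\E[\bar B^1\varsigma_x(\zeta^1_0)]+\varepsilon\,\Xi(x).
\]
The $r$ coordinates of $\Xi$ are independent centred Gaussian fields with covariance $\cK_0$. We couple the initializations, independently of the data, so that $F^N\to F$ almost surely. Write $F_a=F(a,\cdot)$ and $F_\bi=F_{i_1}\circ\dots\circ F_{i_n}$. A prime denotes the derivative in $u$.

\begin{definition}[Stable memory]
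The set $\cS$ consists of those $F\in C^2(\cX;\R^r)$ with $F(\cX)\subset\intr D$ such that, for some $n$, $\sup_D\|F_\bi'\|<1$ for all words $\bi$ of length $n$.
\end{definition}

The set $\cS$ is open. Locally uniformly in $F\in\cS$, there are $C$ and $q<1$ with
\begin{equation}\label{eq:contract}
\sup_D\|F'_\bi\|\le Cq^{|\bi|}.
\end{equation}
Hence $\Pi(\omega)=\Pi_F(\omega)=\lim_nF_{\omega|_n}(0)$ exists. The stationary memory and its volume contraction rate are defined by
\[
u_k=\Pi(X_{k-1},X_{k-2},\dots),\qquad H_k=(X_k,u_k),\qquad
\chi=-\E\log|\det F'(H_0)|\in(0,\infty].
\]
Thus $u_{k+1}=F(H_k)$. In such expressions $F$ is fixed and $\E$ averages over the data.

Some initializations must be excluded. For example, if $\varepsilon=0$ and the initial law is symmetric in the tokens, then all the $F_a$ coincide and $u_k$ is constant.

\begin{definition}[Generic initialization]\label{def:generic}
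We call the initialization \emph{generic} in either of the following cases.
\begin{itemize}
\item[(G1)] $\varepsilon>0$.
\item[(G2)] $\varepsilon=0$, $r=1$, $A^i=1$ and $D=[-4,4]$. The variable $\bar B^i$ is independent of $W^i_0$, and its mean $\mu_b$ satisfies $0<|\mu_b|<4$. The coordinates of $W^i_0$ are independent, with densities
\[
\varrho_a(w)+\mathbf 1_{[m_a,m_a+l]}(w)\sum_{j\ge1}s_{aj}2^{-j}\cos\frac{\pi j(w-m_a)}{l}.
\]
Here $\varrho_a$ is any compactly supported density with $\varrho_a\ge2\kappa>0$ on $[m_a,m_a+l]$. The $s_{aj}$ are drawn once, independently and uniformly from $[-\kappa,\kappa]$.
\end{itemize}
In both cases $F$ is random, and $\mathbf P$ denotes its law.
\end{definition}

Case (G2) is the network of \cite{LSS} with an arbitrarily small perturbation of its initial law. There $F\in\cS$ always holds, since $\sigma'\le1/4$. In case (G1), if $\E F\in\cS$, then $\mathbf P(\cS)$ is positive and tends to one as $\varepsilon\to0$.

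\section{Main Results}\label{S:main}

We first describe what the memory stores. We then turn to what training extracts from it, and finally to the time that this requires.

\subsection{Information in the RNN memory layer}

\begin{theorem}[Capacity of the memory]\label{thm:capacity}
Let the initialization be generic. For $\mathbf P$-almost every $F\in\cS$,
\[
\lim_{m\to\infty}\frac1m\Big[\sH(\bX|_m)-\sH(\bX|_m\mid u_0)\Big]=\min(h,\chi),
\]
and if $h<\chi$, then $\bX$ is almost surely equal to a measurable function of $u_0$.
\end{theorem}

\begin{proof}
See Subsections \ref{SS:entropy}--\ref{SS:count}.
\end{proof}

\subsection{Global convergence of the RNN outputs}

For $F\in\cS$, let $\cL(g)=\E(g(H_0)-Y_0)^2$, and let $g_t\in\cH$ solve the affine ODE
\begin{equation}\label{eq:ode}
\frac{d}{dt}g_t(x)=-\alpha\,\E\big[(g_t(H_0)-Y_0)\,\cK(x,H_0)\big],\qquad g_0=0 .
\end{equation}
Put $g^N_k(x)=N^{-\beta}\sum_iC^i_k\varsigma_x(\zeta^i_k)$, so that $\hat Y_k=g^N_k(X_k,v_k)$. The next statement adapts the limit theorem of \cite{LSS} to our assumptions.

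\begin{proposition}[Kernel limit]\label{prop:limit}
For every $T<\infty$, in probability on the event $\{F\in\cS\}$, as $N\to\infty$,
\[
\sup_{t\le T}\|g^N_{\lfloor Nt\rfloor}-g_t\|_\infty\to0,\qquad
\frac1N\sum_{k<NT}(\hat Y_k-Y_k)^2\to\int_0^T\cL(g_t)\,dt .
\]
\end{proposition}

\begin{proof}
See Appendix \ref{A:limit}.
\end{proof}

\begin{theorem}[Entropy threshold]\label{thm:threshold}\
\begin{enumerate}
\item Let the initialization be generic. For $\mathbf P$-almost every $F\in\cS$ with $h<\chi$, and for every target,
\[
\lim_{t\to\infty}\cL(g_t)=R_\infty .
\]
\item For every $F\in\cS$ with $h>\chi$, there are $j\ge1$ and $a\in\cA$ such that the target $Y_k=\mathbf 1\{X_{k-j}=a\}$, whose Bayes risk is zero, satisfies
\[
\inf_{t\ge0}\cL(g_t)\ge\frac{(h-\chi)^2}{2d^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Subsection \ref{SS:final}.
\end{proof}

\begin{example}
In case (G2), let the tokens be i.i.d.\ uniform, let the coordinates of $W^i_0$ lie in $[-1,1]$, and let $|\mu_b|\le1$. Since $1/10<\sigma'\le1/4$ on $[-2,2]$, we have $\log(4/|\mu_b|)\le\chi<\log(10/|\mu_b|)$. Global convergence holds almost surely for $|\mu_b|<4/d$, and it fails for $|\mu_b|\ge10/d$.
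\end{example}

\subsection{The context learned by time $t$}

We call $F$ \emph{invertible} if $|F_a(z)-F_a(z')|\ge c|z-z'|$ on $D$ for all $a$ and some $c>0$. This always holds in case (G2). In the next two theorems, $o(1)$ tends to zero as $t\to\infty$ \emph{uniformly over all targets}. Context lengths are rounded to integers.

\begin{theorem}[The time scale]\label{thm:loglog}\
\begin{enumerate}
\item Let $F\in\cS$, $\delta>0$ and $m=(1+\delta)(r/h)\log\log t$. There is a target $Y_0\in\{-1,1\}$, a function of $\bX|_m$, with $\cL(g_t)\ge1-o(1)$.
\item Let the initialization be generic. For $\mathbf P$-almost every invertible $F\in\cS$ with $h<\chi$, there is $c>0$ such that $\cL(g_t)\le R_{c\log\log t}+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{S:loglog}.
\end{proof}

For a scalar memory we can find the exact constant.

\begin{assumption}[Separated scalar memory]\label{as:sep}
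We have $r=1$, $A^i=1$, and $F\in\cS$ is real analytic. There is a compact interval $I\subset D$ on which $0<|F_a'|<1$, and the intervals $F_a(I)$ are disjoint subsets of $I$. Finally, $\pp[\bi]\ge c^{|\bi|}$ for all words $\bi$ and some $c>0$.
\end{assumption}

In case (G2), let $b_a=\E\sigma((W^1_0)_a)$. The conditions on $F$ hold with $I=[-|\mu_b|,|\mu_b|]$ whenever $|\mu_b|<2\min_{a\ne a'}|b_a-b_{a'}|$.

Under Assumption \ref{as:sep}, the attractor $\cE=\Pi(\Sigma)$ is a Cantor set. Let $\fm[\bi]$ be the harmonic measure of $F_\bi(\cE)$ in $\mathbb C\setminus\cE$, seen from infinity. This is the probability that planar Brownian motion, started far away, first meets $\cE$ in $F_\bi(\cE)$. Let $\cT(\eta)$ be the set of words with $\fm[\bi]\le\eta$ that have no shorter prefix with this property. We shall see that every sequence has exactly one prefix in $\cT(\eta)$. Let $R(\eta)$ be the least risk of a predictor that depends only on $X_0$ and on that prefix of $\bX$. The context tree $\cT(\eta)$ is determined by the network alone.

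\begin{theorem}[The learning curve]\label{thm:harmonic}
Under Assumption \ref{as:sep}, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:tree}
R\big((\log t)^{-1-\delta}\big)-o(1)\le\cL(g_t)\le R\big((\log t)^{-1+\delta}\big)+o(1).
\end{equation}
The limit $h^*=\lim_m-\frac1m\log\fm[\bX|_m]$ exists almost surely and is a constant in $[h,\infty)$. With $m(t)=(\log\log t)/h^*$,
\begin{equation}\label{eq:length}
R_{(1+\delta)m(t)}-o(1)\le\cL(g_t)\le R_{(1-\delta)m(t)}+o(1).
\end{equation}
\end{theorem}

\begin{proof}
See Section \ref{S:harmonic}.
\end{proof}

For instance, take i.i.d.\ tokens and $Y_k=\mathbf 1\{X_{k-m}=a\}$. Then $R_j=\operatorname{Var}Y_0$ for $j<m$, and $R_j=0$ for $j\ge m$. The loss therefore first falls below $\frac12\operatorname{Var}Y_0$ at time $\exp\exp((h^*+o(1))m)$, as $m\to\infty$.

\section{Proof of the Entropy Threshold}\label{S:threshold}

The proof has four steps. Subsection \ref{SS:entropy} shows that every stable memory loses at least $h-\chi$ nats per token. Subsection \ref{SS:area} bounds the probability that two pasts collide transversally. Subsection \ref{SS:transversal} shows that almost surely all collisions are transversal. Subsection \ref{SS:count} counts them.

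\subsection{A lower bound on the information loss}\label{SS:entropy}

The following inequality is of the same type as Ruelle's bound for folding entropy \cite{Ru}. We deal with critical points through a countable partition, as Ma\~n\'e does in \cite{Ma}. For a discrete variable $Z$, we write $\Prob(Z\mid\cdot)$ for the conditional probability of its observed value.

\begin{lemma}\label{lem:entropy}
Let $F\in\cS$ and $\chi<\infty$. There is a constant $\ell_F\ge\max(h-\chi,0)$ such that $-\frac1m\log\Prob(\bX|_m\mid u_0)\to\ell_F$ in $L^1$.
\end{lemma}

\begin{proof}
\emph{Labels.} Let $J_k=|\det F'(H_k)|$, so that $\log J_k$ is integrable. The least singular value of $F'(H_k)$ is at least $cJ_k$, and $F'$ is Lipschitz. Hence, for small $c$, the ball $B(u_k,cJ_k)$ lies in $D$ and $F_{X_k}$ is injective on it.

Let $n_k\ge0$ be the least integer with $2\sqrt r\,2^{-n_k}<cJ_k$, and let $Q_k$ be the dyadic cube of side $2^{-n_k}$ that contains $u_k$. Then $F_{X_k}$ is injective on the tripled cube $3Q_k$. The label $Z_k=(X_k,Q_k)$ is a function of $H_k$. It has finite entropy because $\E n_k<\infty$.

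\emph{The limit.} The pair $(Z_k,u_{k+1})$ determines $H_k$. So $(u_0,Z_{-1},\dots,Z_{-j})$ and $(u_{-j},X_{-j},\dots,X_{-1})$ generate the same $\sigma$-algebra. By the chain rule, $-\log\Prob(Z_{-1},\dots,Z_{-m}\mid u_0)$ is the sum, over $0\le j<m$, of the variables
\[
I_j=-\log\Prob(Z_{-1}\mid u_0,X_0,\dots,X_{j-1}),
\]
each shifted back in time by $j$ steps. By the martingale theorem for information functions, $I_j\to I_\infty$ in $L^1$. By the ergodic theorem, the sum divided by $m$ converges in $L^1$ to $\ell_F=\E I_\infty$.

Replacing the labels by $\bX|_m$ lowers the information by a nonnegative amount. Its mean is at most $\sum_{j<m}\sH(Z_0\mid X_0,\dots,X_{-j})$. This is $o(m)$, since $Z_0$ is a function of $(X_k)_{k\le0}$ with finite entropy.

\emph{A decoder.} Fix $\delta\in(0,1/2)$. Choose $L$ and a finite partition $\mathcal P$ of $D$, with boundaries that $u_0$ almost surely avoids, such that
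\[
\sH(Z_{-1}\mid\mathcal P(u_0),X_0,\dots,X_{L-1})\le\ell_F+\delta .
\]
Let $p(\cdot\mid\cdot)$ be the mixture of this conditional law, with weight $1-\delta$, and the law of $Z_0$, with weight $\delta$. By dominated convergence, for small $\rho$ the variables
\[
\Gamma_k=\sup_{|z-u_{k+1}|\le\rho}-\log p\big(Z_k\mid\mathcal P(z),X_{k+1},\dots,X_{k+L}\big)
\]
have mean at most $\ell_F+3\delta$.

Given $z_0\in D$ and letters $\mathbf a=(a_0,\dots,a_{L-1})$, generate a random word as follows. For $k=-1,\dots,-m$, draw a label $(a_k,Q)$ from $p(\cdot\mid\mathcal P(z_{k+1}),a_{k+1},\dots,a_{k+L})$, and let $z_k$ be the unique preimage of $z_{k+1}$ under $F_{a_k}$ in $3Q$. Stop if there is none. Let $P_{z_0,\mathbf a}(\bi)$ be the probability of producing $\bi=a_{-1}\dots a_{-m}$. Then
\begin{equation}\label{eq:kraft}
\sum_{\mathbf a}\sum_{|\bi|=m}\int_DP_{z,\mathbf a}(\bi)\,dz\le d^L\Leb(D).
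\end{equation}

\emph{A volume count.} For large $m$, with probability at least $1/2$,
\[
\sum\Gamma_k\le(\ell_F+4\delta)m,\quad\prod J_k\ge e^{-(\chi+\delta)m},\quad\min J_k\ge e^{-\delta m},\quad\pp[\bX|_m]\le e^{-(h-\delta)m},
\]
where $k$ ranges over $-m,\dots,-1$. At least $\frac12e^{(h-\delta)m}$ words $\bi=\bX|_m$ arise from such realizations. Fix one realization for each word.

An orbit $z_{k+1}=F(X_k,z_k)$ started in $B(u_{-m},e^{-2\delta m})$ stays within $Ce^{-2\delta m}$ of $u_k$. For large $m$ it therefore stays in $3Q_k$, and its Jacobian determinants are at least $(1-Ce^{-\delta m})J_k$ in absolute value. So $F_\bi$ maps this ball injectively onto a set of volume at least $ce^{-(\chi+(2r+1)\delta)m}$. On that set, $P_{z,\mathbf a}(\bi)\ge e^{-(\ell_F+4\delta)m}$ for $\mathbf a=(X_0,\dots,X_{L-1})$. Now \eqref{eq:kraft} gives $h-\chi-\ell_F\le(2r+6)\delta$. Let $\delta\to0$.
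\end{proof}

\subsection{The probability of a collision}\label{SS:area}

Genericity is used only through the next lemma.

\begin{lemma}\label{lem:slice}
For a generic initialization there is a linear space $\Phi\subset C^2(\cX;\R)$, dense in $C(\cX)$, with the following property. For each nonzero $\phi\in\Phi$ there is $C_\phi$ such that, for all Borel sets $\mathcal B\subset C^2(\cX;\R^r)$,
\begin{equation}\label{eq:slice}
\mathbf P(\mathcal B)\le C_\phi\sup_{\tilde F}\Leb\{s\in\R^r:\tilde F+\phi s\in\mathcal B\}.
\end{equation}
\end{lemma}

\begin{proof}
In case (G1), take $\Phi=\cH_0$, which is dense by Lemma \ref{lem:poly}. It is the Cameron--Martin space of each coordinate of $\Xi$. Hence $F=\tilde F+\phi s$, where $s$ is a nondegenerate Gaussian vector independent of $\tilde F$.

In case (G2), $F$ is an affine function of the $s_{aj}$. Let $\Phi$ be the linear span of the functions $\partial F/\partial s_{aj}$. The cosines span a dense subspace of the mean-zero functions in $L^2[m_a,m_a+l]$, so $\Phi$ is dense by Lemma \ref{lem:monomial}. Each $\phi\in\Phi$ corresponds to a direction in finitely many of the uniform coordinates $s_{aj}$. Fubini's theorem along that direction gives \eqref{eq:slice}.
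\end{proof}

For $F\in\cS$, $\omega\in\Sigma$ and $n\ge1$, put
\[
x_n(\omega)=(\omega_n,\Pi(\sT^n\omega)),\qquad M_n(\omega)=F'(x_1(\omega))\cdots F'(x_n(\omega)),\qquad M_0=\mathrm{Id}.
\]
By the chain rule and \eqref{eq:contract}, the map $s\mapsto\Pi_{F+\phi s}(\omega)$ is $C^1$, with derivative at $0$ equal to
\[
\Lambda_\phi(F,\omega)=\sum_{n\ge1}\phi(x_n(\omega))M_{n-1}(\omega).
\]
The derivative $\Lambda_\phi(F,\bi,z)$ of $s\mapsto(F+\phi s)_\bi(z)$ is the corresponding finite sum along the orbit of $z$.

A \emph{collision} is a pair $(\omega,\omega')$ with $\Pi(\omega)=\Pi(\omega')$ and $x_1(\omega)\ne x_1(\omega')$. It is \emph{transversal} if $M=\Lambda_\phi(F,\omega)-\Lambda_\phi(F,\omega')$ is invertible for some $\phi\in\Phi$.

The terms of these sums are continuous and geometrically dominated. So, for a transversal collision, there are prefixes $\bj,\bj'$ of $\omega,\omega'$ and a convex open neighbourhood $\cU\subset\cS$ of $F$, on which \eqref{eq:contract} holds uniformly, such that
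\begin{equation}\label{eq:chart}
\big\|M^{-1}\big(\Lambda_\phi(\tilde F,\tilde\omega)-\Lambda_\phi(\tilde F,\bi,z)\big)-\mathrm{Id}\big\|\le\tfrac12
\end{equation}
for all $\tilde F\in\cU$, $\tilde\omega\in[\bj]$, $z\in D$ and all words $\bi$ beginning with $\bj'$. We call the open set $\cU\times[\bj]\times[\bj']$ a \emph{chart}. By separability, countably many charts cover all transversal triples $(F,\omega,\omega')$. Fix such a family.

\begin{lemma}\label{lem:area}
For each chart there is $C$ such that, for all $\omega\in[\bj]$, all $\bi$ beginning with $\bj'$ and all $\eta>0$,
\[
\mathbf P\big(F\in\cU:\ F_\bi(z)=\Pi_F(\omega)\text{ and }|\det F_\bi'(z)|\le\eta\text{ for some }z\in\intr D\big)\le C\eta .
\]
\end{lemma}

\begin{proof}
The event is a countable union of closed sets. Fix $\tilde F$ and put $F^s=\tilde F+\phi s$. On the convex open set of $s$ with $F^s\in\cU$, consider
\[
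\Theta(s,z)=\Pi_{F^s}(\omega)-F^s_\bi(z).
\]
By \eqref{eq:chart}, $\Theta(\cdot,z)$ is injective and $|\det\partial_s\Theta|\ge2^{-r}|\det M|$. By the implicit function theorem, the zeros of $\Theta$ form the graph of a $C^1$ function $z\mapsto s(z)$ on an open subset of $\intr D$, and
\[
|\det s'(z)|\le2^r|\det M|^{-1}\,\big|\det(F^{s}_\bi)'(z)\big|\quad\text{at }s=s(z).
\]
The values of $s$ for which $F^s$ lies in the event form the image, under this function, of the set where the last determinant is at most $\eta$. By the area formula, this image has measure at most $C\eta\Leb(D)$. Apply \eqref{eq:slice}.
\end{proof}

Take $\bi=\omega'|_n$, $z=\Pi(\sT^n\omega')$ and $\eta=Cq^{rn}$, and let $n\to\infty$. It follows that \emph{a fixed pair $(\omega,\omega')$ is almost surely not a transversal collision}.

\subsection{All collisions are transversal}\label{SS:transversal}

\begin{lemma}\label{lem:transversal}
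For $\mathbf P$-almost every $F\in\cS$, every collision is transversal.
\end{lemma}

\begin{proof}
Let $(\omega,\omega')$ be a collision, with common image $z$. We have $\Lambda_\phi(F,\omega)-\Lambda_\phi(F,\omega')=\int\phi\,d\nu$ for the finite matrix-valued measure
\[
\nu=\sum_{n\ge1}\big(M_{n-1}(\omega)\delta_{x_n(\omega)}-M_{n-1}(\omega')\delta_{x_n(\omega')}\big).
\]
The indicator of a point is a bounded pointwise limit of functions in $\Phi$. So it suffices to find one atom of $\nu$ with invertible mass.

Say that a sequence $\tilde\omega$ \emph{returns} if $\Pi(\sT^n\tilde\omega)=\Pi(\tilde\omega)$ for some $n\ge1$. In that case $M_n(\tilde\omega)$ is the derivative of $F_{\tilde\omega|_n}$ at its fixed point, and it has spectral radius less than one by \eqref{eq:contract}. Since $F(x_k(\tilde\omega))=\Pi(\sT^{k-1}\tilde\omega)$, every sequence satisfies
\begin{equation}\label{eq:return}
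x_k(\tilde\omega)\in\{x_1(\omega),x_1(\omega')\}\quad\Longrightarrow\quad\Pi(\sT^{k-1}\tilde\omega)=z .
\end{equation}

Suppose first that $\omega$ and $\omega'$ both return, with first return times $n$ and $n'$. Replace them by the periodic sequences $(\omega|_n)^\infty$ and $(\omega'|_{n'})^\infty$. This changes neither $z$ nor the points $x_k$ up to the first return. By \eqref{eq:return}, the mass at $x_1(\omega)$ for the new collision is $\sum_{j\ge0}M_n(\omega)^j=(\mathrm{Id}-M_n(\omega))^{-1}$. So two periodic sequences collide transversally. There are only countably many periodic pairs, so this has probability zero.

We may thus assume that in every collision for $F$ at least one member does not return. Say this member is $\omega'$. By \eqref{eq:return}, it contributes exactly $-\mathrm{Id}$ to the mass at $x_1(\omega')$. Suppose that $x_k(\omega)=x_1(\omega')$ for some $k$. Then $k\ge2$, the sequence $\omega$ returns at time $k-1$, and $(\omega,\sT^{k-1}\omega)$ is a collision. Hence $\sT^{k-1}\omega$ does not return, and no larger index has the same property. The mass at $x_1(\omega')$ is therefore $-\mathrm{Id}$ or $M_{k-1}(\omega)-\mathrm{Id}$. Both are invertible.
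\end{proof}

\subsection{Counting the pasts that share a memory}\label{SS:count}

Fix a chart and rational numbers $h_1,\chi_1>0$. For $F\in\cU$ and $\omega\in[\bj]$, let $\mathcal N_m(F,\omega)$ be the number of words $\bi$ of length $m$, beginning with $\bj'$, such that
\begin{equation}\label{eq:counted}
\pp[\bi]\ge e^{-h_1m},\qquad F_\bi(z)=\Pi(\omega)\ \text{ and }\ |\det F'_\bi(z)|\le e^{-\chi_1m}\ \text{ for some }z\in\intr D .
\end{equation}
For other $(F,\omega)$, put $\mathcal N_m=0$. At most $e^{h_1m}$ words satisfy the first condition. By Lemma \ref{lem:area}, $\int\mathcal N_m\,d\mathbf P\le Ce^{(h_1-\chi_1)m}$ for every $\omega$. Hence, for almost every $F$, and simultaneously for all charts and all rational $h_1,\chi_1$,
\begin{equation}\label{eq:sum}
\sum_{m\ge1}m^{-2}e^{(\chi_1-h_1)m}\int\mathcal N_m(F,\omega)\,\pp(d\omega)<\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:capacity}]
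Fix $F\in\cS$ satisfying \eqref{eq:sum} and Lemma \ref{lem:transversal}, and take rational $h_1>h$ and $\chi_1<\chi$. By \eqref{eq:sum}, the Shannon--McMillan--Breiman theorem and the ergodic theorem, there is a Borel set $\Omega$ of full $\pp$-measure, with $\sT\Omega\subset\Omega$, on which
\[
\mathcal N_m(F,\omega)\le m^2e^{(h_1-\chi_1)m},\qquad\pp[\omega|_m]\ge e^{-h_1m},\qquad|\det M_m(\omega)|\le e^{-\chi_1m}
\]
for each chart and all large $m$. If $\omega,\omega'\in\Omega$ collide, then $(F,\omega,\omega')$ lies in a chart. Taking $z=\Pi(\sT^m\omega')$ in \eqref{eq:counted}, we see that $\omega'|_m$ is counted by $\mathcal N_m(F,\omega)$ for all large $m$.

Suppose $h<\chi$, and choose $h_1<\chi_1$. Then $\mathcal N_m$ is eventually zero on $\Omega$, so $\Omega$ contains no collision. Thus, in $\Omega$, the equality $\Pi(\omega)=\Pi(\omega')$ implies $\omega_1=\omega_1'$ and $\Pi(\sT\omega)=\Pi(\sT\omega')$. By induction, $\Pi$ is injective on $\Omega$. Its inverse is Borel by the Lusin--Souslin theorem, and both claims follow.

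Suppose $h\ge\chi$. By Lemma \ref{lem:entropy}, it remains to prove $\ell_F\le h-\chi$, and we may assume $\ell_F>0$. Let $\pp_u$ be the conditional law of $\bX$ given $u_0=u$. Sample $u$ with the law of $u_0$, and then sample $\omega,\omega'$ independently from $\pp_u$. If $x_1(\omega)=x_1(\omega')$ almost surely, then $H_{-1}$ is a function of $u_0$. By stationarity so is $\bX$, which contradicts $\ell_F>0$. So, with positive probability, $(\omega,\omega')$ is a collision in one fixed chart.

For $\delta>0$, consider the event that $\mathcal N_m(F,\omega)\le m^2e^{(h_1-\chi_1)m}$, that $\omega'|_m$ is among the counted words, and that $\pp_u[\omega'|_m]\le e^{-(\ell_F-\delta)m}$. By the above and Lemma \ref{lem:entropy}, its probability is bounded away from zero for large $m$. Conditioning on $\omega$ bounds the same probability by $m^2e^{(h_1-\chi_1-\ell_F+\delta)m}$. Hence $\ell_F\le h_1-\chi_1+\delta$. Let $h_1\downarrow h$, $\chi_1\uparrow\chi$ and $\delta\downarrow0$.
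\end{proof}

\begin{remark}[Finite networks]
The conclusion of Theorem \ref{thm:capacity} also holds for the finite Elman network $F_a(z)=B\tanh(z)+w_a$ on $\R^r$, for every invertible matrix $B$ with $\|B\|<1/2$ and Lebesgue-almost every $(w_a)_{a\in\cA}$. To see this, take $(w_a)$ uniform on a large box, $D$ large, and $\Phi$ the functions of the token alone. Then \eqref{eq:slice} holds. Density of $\Phi$ was used only in Lemma \ref{lem:transversal}, which now has a direct proof. A collision has $\omega_1\ne\omega_1'$, and $\phi=\frac12(\mathbf 1_{\omega_1}-\mathbf 1_{\omega_1'})$ gives $\|M-\mathrm{Id}\|\le\sum_{n\ge1}\|B\|^n<1$.
\end{remark}

\subsection{From the memory to the loss}\label{SS:final}

Equation \eqref{eq:ode} is the gradient flow in $\cH$ of the convex function $\frac\alpha2\cL$. So $\cL(g_t)$ is non-increasing, and $\frac d{dt}\|g_t-f\|_\cH^2\le-\alpha(\cL(g_t)-\cL(f))$ for every $f\in\cH$. Integration gives
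\begin{equation}\label{eq:oracle}
\cL(g_t)\le\cL(f)+\frac{\|f\|_\cH^2}{\alpha t}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
By Lemma \ref{lem:poly}, $\cH$ is dense in $C(\cX)$. So \eqref{eq:oracle} shows that $\cL(g_t)$ decreases to $\E\operatorname{Var}(Y_0\mid H_0)$. In part 1, $H_0$ determines $(X_0,\bX)$ by Theorem \ref{thm:capacity}, and this limit is $R_\infty$.

In part 2, Lemma \ref{lem:entropy} gives
\[
\sum_{j=1}^m\sH(X_{-j}\mid H_0)\ge\sH(\bX|_m\mid u_0)-\log d\ge(h-\chi)m-o(m).
\]
Hence $\sH(X_{-j}\mid H_0)\ge(h-\chi)/\sqrt2$ for some $j$. The inequality $-p\log p\le\sqrt{p(1-p)}$ and Jensen's inequality give
\[
\sH(X_{-j}\mid H_0)\le\sum_{a\in\cA}\big(\E\operatorname{Var}(\mathbf 1\{X_{-j}=a\}\mid H_0)\big)^{1/2}.
\]
Choose $a$ for which the term is largest.
\end{proof}

\section{Proof of the Time Scale}\label{S:loglog}

\subsection{Long contexts are not learned}

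\begin{proof}[Proof of Theorem \ref{thm:loglog}, part 1]
Define $V:L^2(\Prob)\to L^2(\lambda;\R^{1+d})$ by $VZ=\E[Z\mathbf k_{H_0}]$. Solving \eqref{eq:ode} gives
\begin{equation}\label{eq:filter}
g_t(H_0)=P_tY_0,\qquad P_t=\mathrm{Id}-e^{-\alpha tV^*V},\qquad0\le P_t\le\mathrm{Id}.
\end{equation}
We bound the spectrum by polynomial approximation, in the spirit of \cite{Be}. The map $u\mapsto\mathbf k_{(a,u)}$ has a bounded holomorphic extension to a strip $|\operatorname{Im}u|\le c$. Truncate its Chebyshev expansion on a cube containing $D$. This shows that $V$ is within Hilbert--Schmidt distance $Ce^{-cn}$ of an operator of rank at most $dn^r$. Therefore $\operatorname{tr}P_t\le dn^r+Cte^{-2cn}$ for all $n$, and so $\operatorname{tr}P_t\le C(\log t)^r$.

Assign independent random signs to the words of length $m$, and let $Y_0$ be the sign of $\bX|_m$. The average of $\langle Y_0,P_tY_0\rangle$ over the signs is
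\[
\sum_{|\bi|=m}\langle\mathbf 1_{[\bi]},P_t\mathbf 1_{[\bi]}\rangle\le\Prob\big(\pp[\bX|_m]>e^{-h'm}\big)+e^{-h'm}\operatorname{tr}P_t .
\]
For $h/(1+\delta)<h'<h$, both terms tend to zero. Since $\cL(g_t)\ge1-2\langle Y_0,P_tY_0\rangle$, some choice of signs has $\cL(g_t)\ge1-o(1)$.
\end{proof}

\subsection{Short contexts are learned}

\begin{lemma}\label{lem:gap}
Let $F\in\cS$ be invertible, with $h<\chi$, and let it satisfy \eqref{eq:sum} and Lemma \ref{lem:transversal}. There are $C_0$ and sets $\Omega_m$ with $\pp(\Omega_m)\to1$ such that, for large $m$,
\[
\omega,\omega'\in\Omega_m,\quad\omega|_m\ne\omega'|_m\quad\Longrightarrow\quad|\Pi(\omega)-\Pi(\omega')|\ge e^{-C_0m}.
\]
\end{lemma}

\begin{proof}
Pairs of sequences with different first letters form a compact set. So there are $\eta>0$ and finitely many charts that contain $(F,\omega,\omega')$ whenever $\omega_1\ne\omega_1'$ and $|\Pi(\omega)-\Pi(\omega')|<\eta$. Take rational $h<h_1<\chi_1<\chi$ and a large integer $L$. Let $\Omega_m$ consist of the $\omega$ such that, for all $0\le j<m$:
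\begin{itemize}
\item the word $\bi=\omega_{j+1}\dots\omega_{Lm}$ has $\pp[\bi]\ge e^{-h_1|\bi|}$ and $\sup_D|\det F'_\bi|\le e^{-\chi_1|\bi|}$;
\item $\mathcal N_n(F,\sT^j\omega)=0$ for all $n\ge m$ and each of the finitely many charts.
\end{itemize}
By stationarity, $\pp[\bi]\ge\pp[\omega|_{Lm}]$. Since $\log|\det F'|$ is bounded and Lipschitz, \eqref{eq:contract} gives $\sup_D|\det F_\bi'|\le C^m|\det M_{Lm}(\omega)|$, with $C$ independent of $L$. So for $L$ large, the first condition has probability tending to one. So does the second, by \eqref{eq:sum} and a union bound.

Suppose that $\omega,\omega'\in\Omega_m$ first differ at place $j+1\le m$, and that $|\Pi(\omega)-\Pi(\omega')|<e^{-C_0m}$. By invertibility, $|\Pi(\sT^j\omega)-\Pi(\sT^j\omega')|\le C^me^{-C_0m}$. Let $\bi=\omega'_{j+1}\dots\omega'_{Lm}$. The attractor is a compact subset of $\intr D$, so $F_\bi(\intr D)$ contains a ball of radius $c^{Lm}$ around $\Pi(\sT^j\omega')$. If $C_0$ is large, this ball contains $\Pi(\sT^j\omega)$, and the shifted pair lies in one of the charts. Then $\bi$ is counted by $\mathcal N_{|\bi|}(F,\sT^j\omega)$, a contradiction.
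\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loglog}, part 2]
By Lemma \ref{lem:gap}, $\E[Y_0\mid X_0=a,\bX|_m]$ is a $2e^{C_0m}$-Lipschitz function of $u_0$ on $\Omega_m$. Extend it to a cube containing $D$, with the same Lipschitz constant and values in $[-1,1]$. By Jackson's theorem, it is uniformly within $o(1)$ of a polynomial of degree $n=\lceil e^{2C_0m}\rceil$. This polynomial is bounded on the cube, so its coefficients are at most $e^{Cn}$. Lemma \ref{lem:poly} gives $f\in\cH$ with $\cL(f)\le R_m+o(1)$ and $\|f\|_\cH\le e^{Cn}$. Take $m=(\log\log t)/(4C_0)$ and apply \eqref{eq:oracle}.
\end{proof}

\section{Proof of the Learning Curve}\label{S:harmonic}

Assumption \ref{as:sep} holds in this section, and we write $n=\log t$. Constants do not depend on the target.

\subsection{Harmonic measure on the attractor}

Let $U_j=\{z\in\mathbb C:\operatorname{dist}(z,I)<j\rho\}$ for $j=1,\dots,4$. Choose $\rho\le1/4$ so small that the $F_a$ are holomorphic and injective on $U_4$, have disjoint images, and satisfy $c\le|F_a'|\le q<1$ there. Then $F_a(U_j)\subset U_j$. The sets $F_\bi(U_4)$ and $F_\bj(U_4)$ are disjoint unless one word is a prefix of the other. Consequently, for $z\in U_4$, we have $F_\bi(z)\in\cE$ if and only if $z\in\cE$.

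By bounded distortion, $\cE$ is uniformly perfect. It therefore has positive capacity and is regular for the Dirichlet problem \cite{Po}. So its Green function $\sG$ with pole at infinity is continuous and subharmonic on $\mathbb C$, vanishes exactly on $\cE$, and is harmonic elsewhere. The Riesz measure of $\sG$ is the harmonic measure $\fm$; see \cite{Ran}.

\begin{lemma}\label{lem:green}
Uniformly over words $\bi,\bj$,
\[
\sG\circ F_\bi\asymp\fm[\bi]\,\sG\ \text{ on }\overline{U_3},\qquad\fm[\bi\bj]\asymp\fm[\bi]\,\fm[\bj].
\]
For $\eta\le1/2$, the cylinders of $\cT(\eta)$ partition $\Sigma$, and each $\bi\in\cT(\eta)$ has $\fm[\bi]\asymp\eta$ and $|\bi|\le C\log(1/\eta)$.
\end{lemma}

\begin{proof}
Fix $z_*\in\partial U_3$ and put $\gamma_\bi=\sG(F_\bi(z_*))$. The function $\sG\circ F_\bi$ is positive and harmonic on $U_4\setminus\cE$. By Harnack's inequality, it is comparable to $\gamma_\bi$ on $\partial U_3$. It vanishes on $\cE$, so the maximum principle gives $\sG\circ F_\bi\asymp\gamma_\bi\sG$ on $\overline{U_3}$.

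Its Riesz measure $\nu_\bi$ is carried by $\cE$ and has mass $\fm[\bi]$. Let $\mathsf g$ be the Green function of $U_3$. The Poisson--Jensen formula at $x\in\cE$ gives $\int\mathsf g(x,y)\,\nu_\bi(dy)\asymp\gamma_\bi$. The logarithmic potential of $\fm$ is bounded on $\cE$, so $\int\mathsf g(x,y)\,\fm(dx)\asymp1$ for $y\in\cE$. Integrating in $x$ gives $\fm[\bi]\asymp\gamma_\bi$.

Evaluating the first estimate at $F_\bj(z_*)$ gives the second. Since $\sG$ is continuous, $\max_{|\bi|=k}\gamma_\bi\to0$ as $k\to\infty$. By the second estimate, this decay is exponential, and adding one letter changes $\fm[\bi]$ by a bounded factor. The remaining claims follow.
\end{proof}

Kingman's theorem now gives the constant $h^*<\infty$, and Gibbs' inequality gives $h^*\ge h$. If $\bX^\eta$ denotes the prefix of $\bX$ in $\cT(\eta)$, then almost surely, as $\eta\to0$,
\begin{equation}\label{eq:prefix}
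\frac{|\bX^\eta|}{\log(1/\eta)}\to\frac1{h^*},\qquad\frac{\log\pp[\bX^\eta]}{\log\eta}\to\frac h{h^*}.
\end{equation}
Because $|Y_0|\le1$, the first limit shows that \eqref{eq:tree}, applied with $\delta/2$, implies \eqref{eq:length}. It remains to prove \eqref{eq:tree}.

\subsection{Contexts of large harmonic measure are resolved}

Let $\eta=n^{-1+\delta}$ and $k=n^{1-\delta/2}$. Fix a token $a$. For $\bi\in\cT(\eta)$, put $y_\bi=\E[Y_0\mid X_0=a,\bX\in[\bi]]$. Take a smooth function $\theta$, equal to $1$ on $U_2$ and supported in $U_3$, and define
\[
f_0=\sum_{\bi\in\cT(\eta)}y_\bi\,\theta\circ F_\bi^{-1}.
\]
The summands, extended by zero, have disjoint supports. There are at most $C/\eta$ of them. By conformal invariance, $\int|\bar\partial f_0|^2\le Cn$. By Lemma \ref{lem:green}, $\sG\ge c\eta$ on the support of $\bar\partial f_0$.

H\"ormander's theorem \cite[Theorem 4.4.2]{Ho} states that, for any subharmonic weight $\varphi$ on $\mathbb C$, the equation $\bar\partial v=\bar\partial f_0$ has a solution with $\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\bar\partial f_0|^2e^{-\varphi}$. With $\varphi=2k\sG$, we obtain
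\begin{equation}\label{eq:hormander}
\int_{\mathbb C}|v|^2e^{-2k\sG}(1+|z|^2)^{-2}\le Cn\exp(-cn^{\delta/2}).
\end{equation}
The function $p_a=f_0-v$ is entire. Since $\sG(z)\le\log(1+|z|)+C$, the mean value inequality gives $|p_a(z)|\le e^{Ck}(1+|z|)^{k+2}$. So $p_a$ is a polynomial of degree at most $k+2$, with coefficients at most $e^{Ck}$.

By Koebe's theorem, the sets $F_\bj(U_1)$ with $\bj\in\cT(1/n)$ cover the $n^{-C}$-neighbourhood of $\cE$. On these sets $f_0$ is locally constant, so $v$ is holomorphic. Also $k\sG\le C$ there, by Lemma \ref{lem:green}. The mean value inequality and \eqref{eq:hormander} give
\[
\sup_\cE|p_a-f_0|\le n^C\exp(-cn^{\delta/2})=o(1).
\]
Take real parts of the coefficients and apply Lemma \ref{lem:poly}. This yields $f\in\cH$ with $\cL(f)\le R(\eta)+o(1)$ and $\|f\|_\cH\le e^{Ck}=t^{o(1)}$. The upper bound in \eqref{eq:tree} follows from \eqref{eq:oracle}.

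\subsection{Contexts of small harmonic measure are not resolved}

Fix a token $a$, write $g=g_t(a,\cdot)$, and let $M=\max(1,\sup_\cE|g|)$. By \eqref{eq:ode} and $\cL(g_s)\le1$, the function $g$ is holomorphic on $U_4$ and bounded there by $Ct=Ce^n$. The maximum principle on $U_3\setminus\cE$ gives $\log|g|\le\log M+Cn\sG$. By Lemma \ref{lem:green},
\begin{equation}\label{eq:local}
\sup_{U_3}|g\circ F_\bi|\le CM\qquad\text{for all }\bi\in\cT(1/n).
\end{equation}

We first show that $M\le n^C$. Suppose that $M>1$ and that $M$ is attained in $F_\bi(\cE)$, where $\bi\in\cT(1/n)$. By \eqref{eq:local} and Cauchy's estimate, $g\circ F_\bi$ is $CM$-Lipschitz on $I$. So $|g|\ge M/2$ on $F_{\bi\bj}(\cE)$ for some word $\bj$ of bounded length. By \eqref{eq:filter},
\[
\tfrac14M^2\,\pp[a\bi\bj]\le\E g_t(H_0)^2\le1 .
\]
Since $|\bi|\le C\log n$, Assumption \ref{as:sep} gives $\pp[a\bi\bj]\ge n^{-C}$, and the claim follows.

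By \eqref{eq:local} and Bernstein's approximation theorem, for each $\bi\in\cT(1/n)$ the function $g\circ F_\bi$ is within $1/n$ on $I$ of a real polynomial of degree at most $C\log n$. Fix $L>1$, and let $f_{a,\bi}$ be this polynomial with its values clipped to $[-L,L]$. It has at most $C\log n$ monotone pieces, so its total variation on $I$ is at most $CL\log n$. The intervals $F_\bj(I)$ with $\bi\bj\in\cT(n^{-1-\delta})$ are disjoint. Therefore
\begin{equation}\label{eq:osc}
\sum_{\bj}\operatorname{osc}_{F_\bj(I)}f_{a,\bi}\le CL\log n .
\end{equation}

On the event $\{X_0=a,\ \bX\in[\bi\bj]\}$, let $\tilde g$ be the value of $f_{a,\bi}$ at a fixed point of $F_\bj(I)$. By \eqref{eq:prefix}, with probability $1-o(1)$ the prefixes $\bi$ and $\bi\bj$ of $\bX$ satisfy $\pp[\bi\bj]\le n^{-b}\pp[\bi]$, where $b=\delta h/(2h^*)$. Clipping changes $g_t(H_0)$ by at most $1/L$ in $L^1$. Together with \eqref{eq:osc}, this gives
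\begin{equation}\label{eq:L1}
\E|g_t(H_0)-\tilde g|\le\frac1L+\frac1n+CLn^{-b}\log n+2L\,o(1).
\end{equation}

Let $\bar Y$ be the conditional expectation of $Y_0$ given $X_0$ and the prefix of $\bX$ in $\cT(n^{-1-\delta})$. The variable $Y_0-\bar Y$ is bounded by $2$, and it is orthogonal to both $\bar Y$ and $\tilde g$. Hence
\[
\cL(g_t)\ge\E(Y_0-\bar Y)^2-2\,\E\big[(Y_0-\bar Y)(g_t(H_0)-\tilde g)\big]\ge R(n^{-1-\delta})-4\,\E|g_t(H_0)-\tilde g| .
\]
Let $t\to\infty$ and then $L\to\infty$ in \eqref{eq:L1}. This proves the lower bound in \eqref{eq:tree}, and with it Theorem \ref{thm:harmonic}. \qed

\appendix

\section{Proof of the Kernel Limit}\label{A:limit}

We prove Proposition \ref{prop:limit} on the event $\{F\in\cS\}$. Constants may depend on $F$ and $T$. Put $x_k=(X_k,v_k)$ and $\delta_N=N^{\beta+\gamma-1}\to0$. Let $\tau$ be the first $k$ such that $v_k\notin D$ or $k>NT$.

\paragraph{Parameters.} Let $O$ be an open ball containing the support of $\lambda$, and let $s>(1+d+r)/2$ be an integer. All units are moved by the same maps. Indeed, $\zeta^i_k=\Psi_k(\zeta^i_0)$, where $\Psi_0=\mathrm{id}$ and
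\[
\Psi_{k+1}=\Psi_k-\alpha N^{\beta-2}e_k\,(\mathbf k_{x_k}\circ\Psi_k,0).
\]
As long as $k<\tau$ and $\|\Psi_k-\mathrm{id}\|_{C^s(O)}\le1$, the increment has $C^s(O)$ norm at most $CN^{\beta+\gamma-2}$. The increments of $B^i$ obey the same bound. By induction, for large $N$ and all $k\le\tau$,
\[
\|\Psi_k-\mathrm{id}\|_{C^s(O)}+\max_i|B^i_k-B^i_0|\le C\delta_N .
\]

\paragraph{Memory.} Let $\Xi^N=N^{-1/2}\sum_i\xi^i\delta_{\zeta^i_0}$. By Sobolev embedding and independence, its norm in the dual of $H^s(O)$ has a bounded second moment. For $k<\tau$ we have $v_{k+1}=N^{-1}\sum_iB^i_{k+1}\varsigma_{x_k}(\zeta^i_k)$. Thus
\[
|v_{k+1}-F(x_k)|\le\|F^N-F\|_\infty+C\delta_N+\varepsilon\big|\Xi^N(\varsigma_{x_k}\circ\Psi_k-\varsigma_{x_k})\big|\le\eta_N ,
\]
where $\eta_N=\|F^N-F\|_\infty+C\delta_N(1+\|\Xi^N\|)\to0$ in probability. The set $F(\cX)$ is a compact subset of $\intr D$, so $\tau>NT$ with probability tending to one. Telescoping with \eqref{eq:contract} gives
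\begin{equation}\label{eq:shadow}
|v_k-u_k|\le C\eta_N+Cq^k\qquad(k\le NT).
\end{equation}

\paragraph{Output.} By Taylor's formula, uniformly in $x\in\cX$,
\begin{equation}\label{eq:increment}
g^N_{k+1}(x)-g^N_k(x)=-\frac\alpha Ne_k\,\cK^N_k(x,x_k)+O(N^{\beta+2\gamma-3}),
\end{equation}
where $\cK^N_k(x,x')=N^{-1}\sum_i(\mathbf k_x\cdot\mathbf k_{x'})(\zeta^i_k)$. The parameter bound and the uniform law of large numbers give $\max_{k\le NT}\|\cK^N_k-\cK\|_\infty\to0$ in probability. Since $\E C^i_0=0$, Sobolev embedding gives $\E\|g^N_0\|_\infty^2\le CN^{1-2\beta}\to0$. We also have $|e_k|\le\|g^N_k\|_\infty+1$. By Gr\"onwall's inequality, $\max_{k\le NT}\|g^N_k\|_\infty\le C$ with probability tending to one. On this event the clipping is inactive for large $N$.

Let $\Theta_x(t,x',y)=(g_t(x')-y)\cK(x,x')$. These functions are uniformly Lipschitz in all their arguments. Apply the ergodic theorem on a finite grid in $(t,x)$. This gives, almost surely,
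\[
\sup_{t\le T,\,x\in\cX}\Big|\frac1N\sum_{k<Nt}\Theta_x(k/N,H_k,Y_k)-\int_0^t\E\Theta_x(t',H_0,Y_0)\,dt'\Big|\to0 .
\]
By \eqref{eq:shadow}, the same holds in probability with $x_k$ in place of $H_k$. Let $\Delta_k=\|g^N_k-g_{k/N}\|_\infty$. Summing \eqref{eq:increment} and subtracting the integral of \eqref{eq:ode}, we get $\Delta_k\le\eta_N'+CN^{-1}\sum_{j<k}\Delta_j$, where $\eta_N'\to0$ in probability. Gr\"onwall's inequality gives the first claim. The second follows by the same averaging, applied to $(g_t(x')-y)^2$. \qed

\section{Approximation of Polynomials}\label{A:approx}

\begin{lemma}\label{lem:monomial}
Let $I,J$ be nondegenerate compact intervals, and let $L\ge1$. There is $C$ such that, for all $n\ge1$ and $0\le j\le n$, some $\varphi\in L^2(J)$ satisfies
\[
\int_J\varphi=0,\qquad\|\varphi\|_2\le e^{Cn},\qquad\sup_{z\in I}\Big|\int_J\varphi(w)\sigma(w+z)\,dw-z^j\Big|\le e^{-Ln}.
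\]
\end{lemma}

\begin{proof}
Let $w_0$ be the midpoint of $J$, and put $s=\sigma(w_0+z)$. As a function of $s$, the quotient $z^j/(s(1-s))$ is holomorphic and bounded by $e^{Cn}$ on a fixed neighbourhood of $\sigma(w_0+I)$. By Bernstein's theorem, it is within $e^{-Ln}/2$ of a polynomial of degree at most $Cn$, with coefficients at most $e^{Cn}$. After enlarging $L$, it therefore suffices to approximate $s^k(1-s)$ for $1\le k\le Cn$.

Put $y=1-e^{w-w_0}$, and choose $y_0\le1/6$ such that $|y|\le y_0$ implies $w\in J$. Then
\[
\sigma(w+z)=\frac{(1-y)s}{1-ys}=s-\sum_{k\ge1}y^ks^k(1-s).
\]
Let $p_i$ be the orthonormal Legendre polynomials on $[-y_0,y_0]$, and let $p_{ik}$ be the coefficient of $y^k$ in $p_i$. We have $|p_i|\le C3^i$ on the complex disc $|y|\le y_0$, so $|p_{ik}|\le C3^iy_0^{-k}$. Subtracting a Taylor polynomial of degree $i-1$ shows that the $i$-th Legendre coefficient of $y\mapsto\sigma(w+z)$ is at most $Cy_0^i$.

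Hence the integral of $\sigma(w+z)$ against $\varphi_K=-\sum_{i\le K}p_{ik}p_i$, with respect to $y$, differs from $s^k(1-s)$ by at most $Cy_0^{-k}2^{-K}$. Also $\int\varphi_K\,dy=0$, because $p_{0k}=0$. Take $K$ to be a large multiple of $n$, and change variables from $y$ to $w$.
\end{proof}

\begin{lemma}\label{lem:poly}
For every $L\ge1$ there is $C$ with the following property. Let $p_a$, $a\in\cA$, be real polynomials on $\R^r$ of degree at most $n$, with coefficients bounded by $e^{Ln}$. Then there is $f\in\cH_0$ with $\|f\|_{\cH_0}\le e^{Cn}$ and $|f(a,u)-p_a(u)|\le e^{-n}$ on $\cX$. In particular, $\cH_0$ is dense in $C(\cX)$.
\end{lemma}

\begin{proof}
By linearity, it suffices to approximate, within $e^{-L'n}$ for a large fixed $L'$, a function that equals a monomial $u^{\mathbf n}$ of degree $j\le n$ for one token $a$ and vanishes for the others. Take $\varphi$ from Lemma \ref{lem:monomial}, with $J=[m_a,m_a+l]$ and with $I$ containing all values of $A\cdot u$.

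If $A=1$, put $\theta=1$. Otherwise, choose $\theta$, supported on the cube where the density of $A$ is bounded below, such that $\E[\theta(A)(A\cdot u)^j]=u^{\mathbf n}$ and $\E\theta(A)^2\le e^{Cn}$. This is possible because, on polynomials of degree at most $n$, each coefficient is a linear functional of norm at most $e^{Cn}$ for the $L^2$ norm of that cube.

Let $\varrho$ be the density of $W^i_0$, and let $Q=\prod_b[m_b,m_b+l]$. Define
\[
f(x)=\int\theta(A)\,\frac{\varphi(W_a)\mathbf 1_Q(W)}{l^{d-1}\varrho(W)}\,\varsigma_x\,d\lambda .
\]
Then $\|f\|_{\cH_0}\le e^{Cn}$. For $b\ne a$ we have $f(b,\cdot)=0$, because $\int\varphi=0$. If the accuracy in Lemma \ref{lem:monomial} is chosen high enough, then $f(a,u)$ is within $e^{-L'n}$ of $u^{\mathbf n}$. Density follows from the Weierstrass theorem.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ALM} A. Agazzi, J. Lu, S. Mukherjee. Global optimality of Elman-type RNN in the mean-field regime. arXiv:2303.06726.
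\bibitem{AWBB} S. Alemohammad, Z. Wang, R. Balestriero, R. Baraniuk. The recurrent neural tangent kernel. arXiv:2006.10246.
\bibitem{BSS} B. B\'ar\'any, K. Simon, A. \'Spiewak. Universal projection theorems with applications to multifractal analysis and the dimension of every ergodic measure on self-conformal sets simultaneously. arXiv:2412.03529.
\bibitem{Be} M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. COLT, 2018.
\bibitem{Ca} L. Carleson. On the support of harmonic measure for sets of Cantor type. Ann. Acad. Sci. Fenn. Ser. A I Math. 10 (1985).
\bibitem{CE} S. Cayci, A. Eryilmaz. Convergence of gradient descent for recurrent neural networks: a nonasymptotic analysis. arXiv:2402.12241.
\bibitem{FH} D.-J. Feng, H. Hu. Dimension theory of iterated function systems. Comm. Pure Appl. Math. 62 (2009).
\bibitem{FS} D.-J. Feng, K. Simon. Dimension estimates for $C^1$ iterated function systems and repellers. Part II. arXiv:2106.14393.
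\bibitem{Ho} L. H\"ormander. An Introduction to Complex Analysis in Several Variables. 3rd ed., North-Holland, 1990.
\bibitem{JGH} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{JPS} T. Jordan, M. Pollicott, K. Simon. Hausdorff dimension for randomly perturbed self affine attractors. Comm. Math. Phys. 270 (2007).
\bibitem{LSS} S. C.-H. Lam, J. Sirignano, K. Spiliopoulos. Kernel limit for a class of recurrent neural networks trained on ergodic data sequences. arXiv:2308.14555.
\bibitem{RTRL} S. C.-H. Lam, J. Sirignano, K. Spiliopoulos. Convergence analysis of real-time recurrent learning (RTRL) for a class of recurrent neural networks. arXiv:2501.08040.
\bibitem{LPTX} J. Li, W. Pan, Y. Tong, D. Xu. Dimensions of surface repellers and attractors of non-linear planar IFSs. arXiv:2608.30744.
\bibitem{LHEL} Z. Li, J. Han, W. E, Q. Li. Approximation and optimization theory for linear continuous-time recurrent neural networks. J. Mach. Learn. Res. 23 (2022).
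\bibitem{MV} N. Makarov, A. Volberg. On the harmonic measure of discontinuous fractals. LOMI preprint E-6-86, 1986.
\bibitem{Ma} R. Ma\~n\'e. A proof of Pesin's formula. Ergodic Theory Dynam. Systems 1 (1981).
\bibitem{MO} F. Mastrogiuseppe, S. Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. Neuron 99 (2018).
\bibitem{PS} M. Pollicott, K. Simon. The Hausdorff dimension of $\lambda$-expansions with deleted digits. Trans. Amer. Math. Soc. 347 (1995).
\bibitem{Po} Ch. Pommerenke. Uniformly perfect sets and the Poincar\'e metric. Arch. Math. 32 (1979).
\bibitem{Ran} T. Ransford. Potential Theory in the Complex Plane. Cambridge University Press, 1995.
\bibitem{Ra} A. Rapaport. Dimension of self-conformal measures associated to an exponentially separated analytic IFS on $\mathbb R$. arXiv:2412.16753.
\bibitem{Ru} D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. J. Stat. Phys. 85 (1996).
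\bibitem{TCB} P. Ti\v{n}o, M. \v{C}er\v{n}ansk\'y, L. Be\v{n}u\v{s}kov\'a. Markovian architectural bias of recurrent neural networks. IEEE Trans. Neural Networks 15 (2004).
\bibitem{Ts} M. Tsujii. Fat solenoidal attractors. Nonlinearity 14 (2001).
\end{thebibliography}

\end{document}
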